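# Projecting onto a finitely generated cone with one bit per orthogonal projection: a sharp cubic bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Zhang proved that the nearest point of a cone with $n$ linearly independent generators can be found by finitely many orthogonal projections, chosen by sign tests. We determine how many projections are needed when the optimality conditions are checked in a fixed order and only the first failure is visible. For arbitrary real data, with no rank assumption, we give a deterministic algorithm that reads one bit from each projection and stops at an exact solution after at most $1+\frac54n(n+3)(n+6)$ projections. If the cone is known in advance, $O(n^2)$ projections suffice. Both orders are optimal in the worst case, even for randomized algorithms that are told the first failing condition. With $p\le 2^{\sqrt n}$ projections per round, the optimal numbers of rounds are $\Theta(n^3/\log(p+1))$ and $\Theta(n^2/\log(p+1))$. These bounds count projections, not the work of selecting them. The lower bounds do not cover methods that read all signs or numerical values.

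**Mathematics Subject Classifications:** 65K05, 90C20, 68Q17

**Key words.** finitely generated cone, orthogonal projection, finite termination, least-index rule, lower bound

## 1. Introduction

Let $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Finding the point of the cone $\{Ax\mid x\in\mathbb R^n_+\}$ nearest to $b$ amounts to solving

$$\min_{x\in\mathbb R^n_+}\ \|Ax-b\|_2^2. \tag{1.1}$$

A classical exact approach is to choose a subset of the generators, project $b$ orthogonally onto its span, and check the $n$ optimality conditions, each of which is a sign condition. The outcome determines the next subset. Li and Zhang [13] repaired a defect in an earlier method of this kind. Their main result [13, Theorem 2.12] is that the repaired algorithm reaches the solution after finitely many steps when $A$ has full column rank. It gives no explicit bound on the number of projections.

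Several related methods have known worst cases. The finite method described in [4] may examine all $2^n$ subsets. Murty's rule [16] looks only at the first condition that fails. It is finite, but Fathi [5] showed that it can take exponentially many steps on Problem (1.1).

For nondegenerate data of full column rank, the signs define a unique sink orientation of the cube [17]. The deterministic algorithm of Szabó and Welzl [18] then needs $O(1.61^n)$ projections, reading $n$ signs from each. Abstract orientations require superpolynomially many queries [1], but those hard instances are not known to come from matrices. The difficulty of proving lower bounds for orientations that do is discussed in [20].

Methods that compute with the entries of the data belong to a different model. They solve (1.1) in time polynomial in the bit length [12], and linear programming is now known to be strongly polynomial (see [14] and its references). Oracles that return only the index of a violated constraint were studied for linear programming in [3], with points rather than subsets as queries.

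In this paper we determine the optimal number of projections, up to a constant factor, for algorithms that receive the same information as Murty's rule.

- **Upper bounds (Theorem 2.7).** It is enough to ask one question about each projection: do the first $j$ conditions hold? For all real $A$ and $b$, at most $1+\frac54n(n+3)(n+6)$ questions are needed. For a cone of dimension $r$ known in advance, $O(r^2\log(2n/r))$ are enough.
- **Lower bounds (Theorem 3.5).** Every randomized algorithm that sees only the first failing condition needs $\Omega(n^3)$ projections in the worst case. There is a single cone on which it needs $\Omega(n^2)$. The matrices in both statements can be arbitrarily close to the identity.
- **Parallel projections (Corollary 3.6).** In this model, making $p\le2^{\sqrt n}$ projections per round reduces the number of rounds by a factor of exactly the order $\log(p+1)$.

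The rule that selects the projections in Theorem 2.7 is expensive to compute. For a known rational cone with independent generators, we also give a polynomial-time variant, which uses polynomially many questions (Proposition 2.9).

The upper bounds use established tools. Halving a set of candidates is standard in learning theory [15, 10], and it is combined with bounds on sign patterns in [8]. Counting the orientations that come from matrices by Warren's theorem [19] is due to Foniok, Gärtner, Klaus and Sprecher [6]. We also adapt the largest-index argument used in finiteness proofs for least-index rules [16].

Most of the work lies in the lower bounds. They borrow the folding behind the Klee–Minty cube [11], and the idea of storing many bits in one weight of a piecewise linear network [2]. The new ingredient is a binary counter protected by passwords, which forces an algorithm to extract $\Omega(n^3)$ stored bits in order.

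Section 2 presents the algorithm and bounds its number of projections. Section 3 constructs the worst-case problems, and Section 4 concludes.

## 2. One-bit orthogonal projection algorithm

Put $\theta=\{1,\dots,n\}$, $G=A^\top A$ and $c=A^\top b$. For $\vartheta\subseteq\theta$, let $A_\vartheta$ be the submatrix with columns indexed by $\vartheta$. Let $\Pi_\vartheta(b)$ be the orthogonal projection of $b$ onto their span, with $\Pi_\emptyset(b)=0$. The symbol $\triangle$ denotes symmetric difference.

We call $\vartheta$ *independent* if the columns of $A_\vartheta$ are linearly independent. In that case there is a unique $x^\vartheta\in\mathbb R^n$ that vanishes outside $\vartheta$ and satisfies $Ax^\vartheta=\Pi_\vartheta(b)$. Define

$$z_i(\vartheta)=\begin{cases}x^\vartheta_i,& i\in\vartheta,\\ a_i^\top(b-\Pi_\vartheta(b)),& i\notin\vartheta.\end{cases}\tag{2.1}$$

The index $i$ *fails* at $\vartheta$ if $i\in\vartheta$ and $z_i(\vartheta)<0$, or if $i\notin\vartheta$ and $z_i(\vartheta)>0$. Set

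$$\nu(\vartheta)=\begin{cases}0,&\text{if $\vartheta$ is not independent},\\ \text{the least failing index},&\text{if $\vartheta$ is independent and some index fails},\\ n+1,&\text{otherwise}.\end{cases}\tag{2.2}$$

We call the function $\nu$ the *table* of $(A,b)$. For $0\le j\le n$, the *test* $(\vartheta,j)$ asks whether $\nu(\vartheta)>j$. A test requires one orthogonal projection and returns one bit. The order of the indices is fixed throughout.

**Example.** Take $a_1=(-10,1,0)^\top$, $a_2=(1,0,0)^\top$ and $b=(-10,-1,1)^\top$, as in [13, Example 1]. Then $\nu(\emptyset)=1$, $\nu(\{2\})=2$, $\nu(\{1,2\})=1$ and $\nu(\{1\})=3$. The nearest point is $\Pi_{\{1\}}(b)=\frac{99}{101}a_1$.

We begin with the properties shared by all tables.

**Lemma 2.1** *(i) If $\nu(\vartheta)=n+1$, then $x^\vartheta$ solves Problem (1.1).*

*(ii) If $\nu(\vartheta)=k\in\theta$, then $\vartheta\triangle\{k\}$ is independent.*

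**Proof.** In (i), we have $x^\vartheta\ge0$ and $A^\top(b-Ax^\vartheta)\le0$, with equality in the components indexed by $\vartheta$. These are the KKT conditions of the convex problem (1.1).

Statement (ii) is clear if $k\in\vartheta$. Otherwise $a_k$ is not orthogonal to $b-\Pi_\vartheta(b)$, so it lies outside the span of $A_\vartheta$. □

**Lemma 2.2** *Let $\vartheta\ne\vartheta'$ and $k=\max(\vartheta\triangle\vartheta')$. No table satisfies $\nu(\vartheta)=\nu(\vartheta')=k$.*

**Proof.** Suppose that one does, so that both sets are independent. Write $x=x^\vartheta$, $x'=x^{\vartheta'}$, $v=b-Ax$ and $v'=b-Ax'$. Since $(Ax)^\top v=(Ax')^\top v'=0$,

$$\|Ax-Ax'\|_2^2=(Ax-Ax')^\top(v'-v)=\sum_{i\in\vartheta\triangle\vartheta'}z_i(\vartheta)z_i(\vartheta').\tag{2.3}$$

An index $i<k$ in this sum belongs to exactly one of the two sets and fails at neither. Its term is therefore nonpositive. The index $k$ fails at both sets, so its term is negative. This contradicts the nonnegativity of the left side. □

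To count tables we use the following form of Warren's theorem, in which zero is allowed as a sign.

**Lemma 2.3** [19], [7, Corollary 2.1] *If $s\ge v\ge1$ and $d\ge1$, then $s$ real polynomials of degree at most $d$ in $v$ variables take at most $(8eds/v)^v$ sign vectors in $\{-,0,+\}^s$.*

Let $\mathcal T_n$ be the set of tables of all problems with $n$ generators, in any dimension $m$. For a given matrix $A$, let $\mathcal T_A$ be the set of tables obtained as $b$ varies.

**Lemma 2.4** *We have $\log_2|\mathcal T_n|\le\frac12n(n+3)(n+6)$. If $A$ has rank $r\ge1$, then $\log_2|\mathcal T_A|\le r(r+1)\log_2(8en/r)$.*

**Proof.** Let $D_\vartheta=\det G_{\vartheta\vartheta}$, with $D_\emptyset=1$. The set $\vartheta$ is independent exactly when $D_\vartheta>0$. In that case $D_\vartheta z_i(\vartheta)$ is a polynomial of degree at most $n$ in the entries of $G$ and $c$. For $i\in\vartheta$ this is Cramer's rule. For $i\notin\vartheta$ the polynomial is

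$$\det\begin{pmatrix}G_{\vartheta\vartheta}&c_\vartheta\\ G_{i\vartheta}&c_i\end{pmatrix}.$$

The table is thus determined by the signs of $(n+1)2^n$ polynomials in $v=n(n+3)/2$ variables. Lemma 2.3 gives $|\mathcal T_n|\le(16e\,2^n)^v\le2^{(n+6)v}$.

Now fix $A$. There are at most $(en/r)^r$ independent sets, and each $z_i(\vartheta)$ is a linear form in the $r$ coordinates of $\Pi_\theta(b)$. Lemma 2.3 gives

$$|\mathcal T_A|\le\Big(\frac{8en}{r}\Big(\frac{en}{r}\Big)^r\Big)^r\le\Big(\frac{8en}{r}\Big)^{r(r+1)}.\qquad\square$$

The next proposition supplies a useful projection at every step.

**Proposition 2.5** *For every nonempty $\mathcal V\subseteq\mathcal T_n$ there is a set $\vartheta\subseteq\theta$ such that*

$$|\{\nu\in\mathcal V\mid\nu(\vartheta)=k\}|\le\tfrac12|\mathcal V|\qquad\text{for all }k=0,1,\dots,n.\tag{2.4}$$

**Proof.** Suppose not. Then every $\vartheta$ has a value $\mu(\vartheta)\in\{0,\dots,n\}$ that is taken at $\vartheta$ by more than half of the tables in $\mathcal V$. Any two such majorities have a table in common.

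The empty set is independent, so $\mu(\emptyset)\neq0$. If $\mu(\vartheta)=k\ge1$, then $\mu(\vartheta\triangle\{k\})\ne0$, by Lemma 2.1(ii) applied to a table in both majorities. Hence the sequence

$$\vartheta_0=\emptyset,\qquad \vartheta_{t+1}=\vartheta_t\triangle\{\mu(\vartheta_t)\}$$

is defined for all $t$, and it enters a cycle.

Let $k$ be the largest index switched on this cycle. It is added at some set $\vartheta$ of the cycle and removed at another set $\vartheta'$. Then $\mu(\vartheta)=\mu(\vartheta')=k=\max(\vartheta\triangle\vartheta')$. A table in both majorities contradicts Lemma 2.2. □

The algorithm keeps the tables that agree with the answers received so far. Its input $\mathcal T$ is $\mathcal T_n$ in general, and $\mathcal T_A$ if the cone is known in advance.

**Algorithm 2.6** *One-bit orthogonal projection algorithm for Problem (1.1)*

(S.0) Set $\mathcal V=\mathcal T$.

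(S.1) Take the lexicographically first $\vartheta$ satisfying (2.4). For $0\le j\le n$, let $\varphi(j)$ be the fraction of tables in $\mathcal V$ whose value at $\vartheta$ is at most $j$. Choose the least $j$ with $\varphi(j)\ge\frac14$, or $j=n$ if there is none.

(S.2) Compute $\Pi_\vartheta(b)$ and perform the test $(\vartheta,j)$. If $j=n$ and the answer is yes, return $x^\vartheta$ and stop.

(S.3) Delete from $\mathcal V$ all tables that disagree with the answer, and go to (S.1).

**Theorem 2.7** *For all real $A$ and $b$, Algorithm 2.6 with $\mathcal T=\mathcal T_n$ stops at an optimal solution of Problem (1.1) after at most*

$$1+\tfrac54\,n(n+3)(n+6)$$

*orthogonal projections. If $A$ is known and has rank $r\ge1$, then with $\mathcal T=\mathcal T_A$ it does so after at most*

$$1+\tfrac52\,r(r+1)\log_2(8en/r)$$

*orthogonal projections.*

**Proof.** The true table is never deleted. So $\mathcal V$ is never empty, and (S.1) is well defined by Proposition 2.5. Any returned vector is optimal by Lemma 2.1(i).

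We claim that (S.3) keeps at most three quarters of $\mathcal V$. Put $\varphi(-1)=0$. The choice of $j$ gives $\varphi(j-1)<\frac14$, and (2.4) gives $\varphi(j)-\varphi(j-1)\le\frac12$. After the answer no, the remaining fraction is therefore $\varphi(j)<\frac34$. After the answer yes, (S.3) is reached only if $j<n$. Then $\varphi(j)\ge\frac14$, and the remaining fraction is $1-\varphi(j)\le\frac34$.

Consequently (S.3) is executed at most $\log_{4/3}|\mathcal T|\le\frac52\log_2|\mathcal T|$ times. Lemma 2.4 completes the proof. □

**Remark 2.8** The set $\mathcal T_n$ depends only on $n$, and it can be listed by a decision procedure for the real field. Step (S.1) is thus effective and uses no numerical information about $(A,b)$. A direct implementation, however, handles up to $2^{O(n^3)}$ tables. Theorem 2.7 is not a bound on running time.

For a known rational cone the list can be avoided, at the price of a weaker bound on the number of tests.

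**Proposition 2.9** *Let $A$ be a known rational matrix of full column rank, and let $b$ be an arbitrary real vector accessible only through tests. A set $\vartheta$ with $\nu(\vartheta)=n+1$ can be found with a number of tests and bit operations polynomial in the encoding length of $A$.*

**Proof.** For each pair $(\vartheta,i)$, regard $z_i(\vartheta)$ as a linear form in $c$. Let $\lambda_{\vartheta,i}$ be this form if $i\notin\vartheta$, and its negative if $i\in\vartheta$. Its coefficients are rational and have polynomial encoding length. The index $i$ fails at $\vartheta$ exactly when $\lambda_{\vartheta,i}(c)>0$. The polyhedron

$$Q=\{c'\in\mathbb R^n\mid\lambda_{\vartheta,i}(c')\ge1\text{ whenever }\lambda_{\vartheta,i}(c)>0\}$$

contains a large multiple of $c$, so it is nonempty.

Given a rational vector $\hat c$, minimize $\frac12x^\top Gx-\hat c^\top x$ over $x\ge0$. This can be done exactly in polynomial time [12]. The support $\vartheta$ of the minimizer satisfies $\lambda_{\vartheta,i}(\hat c)\le0$ for all $i$. Find $\nu(\vartheta)$ by bisection, using $O(\log(n+1))$ tests. If $\nu(\vartheta)=n+1$, we are done. Otherwise $\lambda_{\vartheta,\nu(\vartheta)}(c')\ge1$ is valid for $Q$ and violated by $\hat c$.

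By [9, Theorem 6.4.1], a point of a nonempty rational polyhedron can be found from a separation oracle in time polynomial in the dimension and in a bound on the encoding length of each defining inequality. Run that algorithm with the routine above as its oracle. Either the routine finds the desired set, or the algorithm returns some $\hat c\in Q$. In the second case, one more call at $\hat c$ must find the desired set, because no valid inequality cuts off a point of $Q$. □

## 3. Worst-case problems

In this section we allow more than Algorithm 2.6 uses. In each *round*, an algorithm submits at most $p$ sets and receives the full value $\nu(\vartheta)$ for each of them. It may be randomized and may compute without limit, but it has no other access to the unknown data. It *succeeds* if it finally outputs a set with $\nu(\vartheta)=n+1$.

We first describe the hard problems in triangular form. A *network* has $n$ *units*, indexed by $\theta$, and a linear order $\prec$ on them, called the dependence order. This order may differ from the order of the indices. For $\vartheta\subseteq\theta$, the *value* $\zeta_i$ and the *output* $\xi_i$ of unit $i$ are defined by

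$$\zeta_i=q_i+\sum_{j\prec i}L_{ij}\xi_j,\qquad \xi_i=\begin{cases}\zeta_i,&i\in\vartheta,\\0,&i\notin\vartheta.\end{cases}\tag{3.1}$$

The numbers $L_{ij}$ are the *weights*, and the $q_i$ are the *constants*. Failure is defined as in Section 2, with $\zeta_i$ in place of $z_i(\vartheta)$. The table $\nu$ of the network gives the least failing index, or $n+1$ if there is none. A network is *regular* if, for every $\vartheta$, we have $\zeta_i\ne0$ for all $i\le\min\{\nu(\vartheta),n\}$.

**Lemma 3.1** *Let $0<\delta<1$, and consider finitely many regular networks with the same dependence order. Each has the same table as a problem (1.1) with $m=n$ and $\|A-I\|_2\le\delta$. Networks with the same weights can be given the same matrix $A$.*

**Proof.** Let $\pi(i)$ be the position of $i$ in the dependence order, and put $d_i=\varepsilon^{\pi(i)}$ for a small $\varepsilon>0$. Define

$$G_{ii}=1,\qquad G_{ij}=G_{ji}=-L_{ij}d_i/d_j\quad(j\prec i),\qquad c_i=d_iq_i.$$

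As $\varepsilon\to0$, we have $G\to I$. For small $\varepsilon$ we may therefore set $A=G^{1/2}$ and $b=A^{-1}c$, and then $\|A-I\|_2\le\delta$.

Fix $\vartheta$. The normal equations and (2.1) give, for every $i$,

$$z_i=c_i-\sum_{j\in\vartheta\setminus\{i\}}G_{ij}z_j .$$

The numbers $\hat z_i=z_i/d_i$ thus satisfy

$$\hat z_i=q_i+\sum_{j\in\vartheta,\ j\prec i}L_{ij}\hat z_j+\sum_{j\in\vartheta,\ i\prec j}L_{ji}(d_j/d_i)^2\hat z_j.$$

The coefficients of the last sum tend to zero. The limiting system is (3.1), which is triangular with unit diagonal, so $\hat z\to\zeta$. By regularity, all signs needed to determine $\nu(\vartheta)$ agree for small $\varepsilon$.

There are finitely many networks and sets, so one $\varepsilon$ serves for all of them. For that $\varepsilon$, the matrix $A$ depends only on the weights. □

Our networks are assembled from two kinds of blocks.

**Chains.** A chain of length $k$ has units $1,\dots,k$, listed in both orders, and an input $y$ that is an affine function of earlier outputs. Its *state* is $s\in\{\pm1\}^k$, where $s_t=1$ if its $t$-th unit belongs to $\vartheta$. Its values and its *score* are

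$$\zeta_1=y,\qquad\zeta_{t+1}=s_t\zeta_t-2^{k-t}\quad(1\le t<k),\qquad \Phi=\sum_{t=1}^k\Lambda^{k-t}s_t\zeta_t,\tag{3.2}$$

where $\Lambda=2^{k+3}$. Since $s_t\zeta_t=2\xi_t-\zeta_t$, the values and the score are affine functions of outputs, with coefficients independent of $\vartheta$. So they can be used in (3.1).

**Lemma 3.2** *For every $\sigma\in\{\pm1\}^k$ there are an odd integer $y(\sigma)$ with $|y(\sigma)|<2^k$ and a number $\Phi^*(\sigma)>0$ such that the following hold when the input is $y(\sigma)$.*

*(i) In every state all values are nonzero. The first failing unit of the chain is the first $t$ with $s_t\ne\sigma_t$, and no unit fails if $s=\sigma$.*

*(ii) $\Phi=\Phi^*(\sigma)$ if $s=\sigma$, and $\Phi\le\Phi^*(\sigma)-1$ otherwise.*

**Proof.** Put $\zeta^*_k=\sigma_k$ and $\zeta_t^*=\sigma_t(\zeta^*_{t+1}+2^{k-t})$ for $t<k$. By descending induction, $\zeta^*_t$ is odd, has sign $\sigma_t$, and satisfies $|\zeta^*_t|<2^{k-t+1}$. Define

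$$y(\sigma)=\zeta_1^*,\qquad \Phi^*(\sigma)=\sum_{t=1}^k\Lambda^{k-t}|\zeta^*_t|.$$

In any state, (3.2) produces odd integers of absolute value less than $2^{k+1}$. If $s$ and $\sigma$ agree before position $t$, then $\zeta_{t'}=\zeta^*_{t'}$ for all $t'\le t$. This proves (i) and the first half of (ii).

Now let $t$ be the first position where $s$ and $\sigma$ differ. Compared with $\Phi^*(\sigma)$, the terms before $t$ are unchanged, and the $t$-th term drops by at least $2\Lambda^{k-t}$. The later terms gain at most

$$2^{k+2}\sum_{t'>t}\Lambda^{k-t'}\le\frac{2^{k+2}}{\Lambda-1}\Lambda^{k-t}\le\Lambda^{k-t}.$$

Hence $\Phi\le\Phi^*(\sigma)-1$. □

**Lookups.** A lookup stores an array $F:\{0,1\}^\ell\to(0,K)$. It reads $\ell$ earlier outputs, which are intended to form a binary word $w$. Split $w=(\alpha,\beta)$ into parts of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. Hamming distance to a fixed word, denoted by $\operatorname{dist}$, is an affine function of the bits.

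The lookup has a *row unit* for each word $\alpha'$ of length $\lfloor\ell/2\rfloor$. These are followed, in both orders, by a *column unit* for each word $\beta'$ of length $\lceil\ell/2\rceil$. Their values are

$$\zeta_{\alpha'}=1-2\operatorname{dist}(\alpha,\alpha'),\qquad \zeta_{\beta'}=\sum_{\alpha'}F(\alpha',\beta')\,\xi_{\alpha'}-K\operatorname{dist}(\beta,\beta').\tag{3.3}$$

The *result* of the lookup is the sum of the outputs of its column units.

Suppose that $w$ is binary. Then the row unit $\alpha$ has value $1$, and all other row units have negative values. If $\alpha$ is the only row unit in $\vartheta$, then the column unit $\beta$ has value $F(w)>0$, and all other column units have negative values. If moreover $\beta$ is the only column unit in $\vartheta$, then the result is $F(w)$. None of these signs depends on $F$.

For the fixed cone we use a *flat lookup* instead. It has no row units. It has one column unit for each $w'\in\{0,1\}^\ell$, with value

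$$\zeta_{w'}=F(w')-K\operatorname{dist}(w,w').\tag{3.4}$$

It behaves in the same way, but $F$ enters only the constants of the network.

**The counter.** Fix positive integers $h,k',k$. To every binary word $w$ of length $\ell\le h$, assign a *password* $\sigma(w)\in\{\pm1\}^{k_\ell}$. Here $k_\ell=k'$ for $\ell<h$, and $k_h=k$.

The network has levels $\ell=0,\dots,h$. Level $\ell$ consists of the following parts.

1. Two lookups, which read the outputs of the gates of levels $0,\dots,\ell-1$. They store the arrays $y(\sigma(w))+2^{k_\ell}$ and $\Phi^*(\sigma(w))$, for $w\in\{0,1\}^\ell$.
2. A chain $C_\ell$ of length $k_\ell$, whose input is the result of the first lookup minus $2^{k_\ell}$.
3. If $\ell<h$, one unit called the *gate*. Its value is $1+2(\Phi-\Psi)$, where $\Phi$ is the score of $C_\ell$ and $\Psi$ is the result of the second lookup.

The constant $K$ is chosen larger than all array entries, for all choices of passwords. The dependence order runs through the levels in increasing order, and through each level in the order just listed.

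The order of the indices is different. The lookup units and gates, called *control units*, receive the lowest indices, in their dependence order. They are followed by the chains in reverse order, $C_h,C_{h-1},\dots,C_0$.

Given $\vartheta$, let $s^\ell$ be the state of $C_\ell$. Define the *address* $u=u_1\cdots u_h$ of $\vartheta$ recursively by

$$u_{\ell+1}=\begin{cases}1,&s^\ell=\sigma(u_1\cdots u_\ell),\\0,&\text{otherwise},\end{cases}\qquad \ell=0,\dots,h-1.\tag{3.5}$$

We say that $u$ *selects* a lookup unit of level $\ell$ if the label of that unit equals the corresponding part of $u_1\cdots u_\ell$. It selects the gate of level $\ell$ if $u_{\ell+1}=1$. A control unit is *proper* if it belongs to $\vartheta$ exactly when it is selected.

Identify addresses with the integers $0,\dots,2^h-1$, taking $u_1$ as the leading bit, and write $\kappa_u=\sigma(u)$. Every address $u<2^h-1$ has a unique form $w01\cdots1$, with possibly no trailing ones. For this $w$ put $\tau_u=\sigma(w)$. Each password of a level below $h$ is $\tau_u$ for exactly one $u$.

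**Lemma 3.3** *The network is regular. If $\vartheta$ has address $u$, then $\nu(\vartheta)$ is given by the first of the following rules that applies.*

*(i) If some control unit is not proper, it is the least such unit.*

*(ii) If $s^h\ne\kappa_u$, it is the first unit of $C_h$ at which these words differ.*

*(iii) If $u=w01\cdots1$, it is the first unit of $C_{|w|}$ at which $s^{|w|}$ and $\tau_u$ differ.*

*(iv) Otherwise it is $n+1$.*

**Proof.** We show by induction that if all preceding control units are proper, then a control unit has a positive value when it is selected and a negative value when it is not. We also show that a selected gate then has value $1$.

Consider level $\ell$. By induction the earlier gates output $u_1,\dots,u_\ell$. The assertion for the lookup units follows from the discussion of (3.3) and (3.4). If these units are proper too, then $C_\ell$ has input $y(\sigma(u_1\cdots u_\ell))$, and $\Psi=\Phi^*(\sigma(u_1\cdots u_\ell))$. By Lemma 3.2(ii), the gate has value $1$ if $u_{\ell+1}=1$, and value at most $-1$ otherwise. This completes the induction and proves (i).

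If all control units are proper, Lemma 3.2(i) applies to every chain. The chain $C_h$ has the lowest indices, which gives (ii). For $\ell<h$, the chain $C_\ell$ contains a failing unit exactly when $u_{\ell+1}=0$. These chains are indexed in decreasing order of $\ell$, which gives (iii) and (iv).

All values up to the first failure were shown to be nonzero, so the network is regular. □

The symbols of $\tau_u$ are thus displayed only to an algorithm that has found $\kappa_u$, while $\tau_u$ is needed to reach the address $u+1$. The next lemma turns this into a bound.

**Lemma 3.4** *Choose all password symbols independently and uniformly. For any deterministic algorithm, the probability of submitting a set with $\nu(\vartheta)=n+1$ within $R$ rounds is at most*

$$R\,p\,h\,2^{-k'}+\frac{R(\lceil\log_2p\rceil+2)}{k2^h}.\tag{3.6}$$

**Proof.** Extend the algorithm arbitrarily so that it is defined on all sequences of answers. We run it in a simulation in which the passwords are disclosed gradually.

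The simulation keeps a *frontier* $f\in\{0,\dots,2^h-1\}$, initially $0$. At the start of each round, the disclosed data are $\kappa_u$ and $\tau_u$ for all $u<f$, together with an initial segment of $\kappa_f$. A round has three steps.

*Step 1.* Give each submitted set a *nominal address*. It is computed by (3.5), except that a comparison with an undisclosed password is declared a mismatch.

A nominal address is at most $f$. Indeed, if it is $u=w10\cdots0$, then $\sigma(w)=\tau_{u-1}$ has been disclosed, so $u-1<f$.

*Step 2.* Disclose further symbols of $\kappa_f$ one at a time. Continue as long as symbols remain and, for some submitted set of nominal address $f$, the state $s^h$ agrees with all disclosed symbols of $\kappa_f$. If one of these sets has $s^h=\kappa_f$ and $f<2^h-1$, also disclose $\tau_f$ and increase $f$ by one for the next round.

*Step 3.* Answer each set by the rules of Lemma 3.3, applied to its nominal address. If rule (iii) is reached and finds no difference, answer $1$.

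Step 3 uses only disclosed symbols, and every decision to disclose a symbol depends only on symbols disclosed earlier. Hence, conditional on the history, the undisclosed symbols remain independent and uniform.

Call a submitted set *lucky* if one of the mismatches declared in Step 1 is in fact a match. There are at most $h$ declared mismatches for each set, and each is a match with conditional probability $2^{-k'}$. So the probability that some set is lucky is at most $Rph2^{-k'}$. If no set is lucky, all nominal addresses are true addresses, and the simulation coincides with the actual run.

Let $X$ be the number of symbols of the words $\kappa_u$ newly disclosed in a given round. The event $X>j$ requires one of at most $p$ submitted sets to match $j$ previously undisclosed symbols. Therefore

$$\mathbb E X\le\sum_{j\ge0}\min\{1,p2^{-j}\}\le\lceil\log_2p\rceil+2.$$

A set with $\nu(\vartheta)=n+1$ has address $2^h-1$ and satisfies $s^h=\kappa_{2^h-1}$. If such a set is submitted and no set is lucky, then the frontier has reached $2^h-1$, and all $k2^h$ symbols of the words $\kappa_u$ are disclosed by the end of that round. Markov's inequality bounds the probability of this by the second term of (3.6). □

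It remains to fit the counter into $n$ generators.

**Theorem 3.5** *There is an absolute constant $n_0$ such that the following hold for $n\ge n_0$, $1\le p\le2^{\sqrt n}$ and $0<\delta<1$. Consider randomized algorithms that submit at most $p$ sets per round and see only the values of $\nu$.*

*(a) For every algorithm using at most $2^{-20}n^3/\log_2(p+1)$ rounds, there is a problem (1.1) with $m=n$ and $\|A-I\|_2\le\delta$ on which it succeeds with probability less than $\frac14$.*

*(b) There is one matrix $A\in\mathbb R^{n\times n}$ with $\|A-I\|_2\le\delta$ and the following property. For every algorithm that knows $A$ and uses at most $2^{-13}n^2/\log_2(p+1)$ rounds, there is a vector $b$ on which it succeeds with probability less than $\frac14$.*

**Proof.** Put $g=\lfloor\log_2(n/64)\rfloor$ and $k'=\lceil2\sqrt n\rceil$.

For (a), take $h=2g$ and use the lookups (3.3). Together they have at most

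$$4\sum_{\ell=0}^{2g}2^{\lceil\ell/2\rceil}<2^{g+4}\le n/4$$

units. For (b), take $h=g$ and use flat lookups. Together these have $2\sum_{\ell=0}^g2^\ell<n/4$ units.

In both cases, the gates and the chains of levels below $h$ have $h(k'+1)\le n/4$ units when $n$ is large. Give all remaining units to $C_h$, so that $k\ge n/2$. Since $2^g>n/128$,

$$k2^h\ge2^{-15}n^3\ \text{ in (a)},\qquad k2^h\ge2^{-8}n^2\ \text{ in (b)}.\tag{3.7}$$

By Lemmas 3.3 and 3.1, every choice of passwords yields a problem (1.1) with the table of the network and with $\|A-I\|_2\le\delta$. In (b) the weights do not depend on the passwords, so all these problems have the same matrix.

Fix the random choices of the algorithm, and let $R$ be its permitted number of rounds. Submit its output in one additional round and apply Lemma 3.4 with $R+1$ rounds. Since $p\le2^{\sqrt n}$, the first term of (3.6) is at most $(n^3+1)h2^{-\sqrt n}=o(1)$. By (3.7) and the inequality $\lceil\log_2p\rceil+2\le3\log_2(p+1)$, the second term is at most $\frac3{32}+o(1)$. Both estimates are uniform in $p$ and $\delta$.

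For large $n$, the success probability over the passwords is thus less than $\frac14$. This remains true after averaging over the random choices of the algorithm. Hence some fixed choice of passwords gives success probability less than $\frac14$. □

**Corollary 3.6** *Let $1\le p\le2^{\sqrt n}$, and consider algorithms that make at most $p$ projections per round and see only the values of $\nu$. The optimal worst-case number of rounds for Problem (1.1) is*

$$\Theta\!\left(\frac{n^3}{\log(p+1)}\right).$$

*If the cone is known in advance, the optimal number for the worst cone with $n$ generators is*

$$\Theta\!\left(\frac{n^2}{\log(p+1)}\right).$$

*Both statements hold for deterministic algorithms and for randomized algorithms with success probability at least $\frac12$. They also hold if each projection returns only the answer to one test.*

**Proof.** The lower bounds follow from Theorem 3.5.

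For the upper bounds, view Algorithm 2.6 as a binary decision tree. By Theorem 2.7 its depth is $O(n^3)$, or $O(n^2)$ for a known cone. Starting from any node, the next $\lfloor\log_2(p+1)\rfloor$ levels contain at most $p$ tests. Performing all of them in one round advances the algorithm by that many levels. □

## 4. Conclusion

The finite termination theorem of [13] has been strengthened to an explicit cubic bound, attained by a different algorithm that needs no rank or nondegeneracy assumption and reads one bit from each orthogonal projection. Among methods that see only the first failing optimality condition in a fixed order, the cubic order is optimal. Randomization gains at most a constant factor, and $p\le2^{\sqrt n}$ parallel projections gain a factor of order $\log(p+1)$. Knowing the cone lowers the worst-case exponent from three to two.

Two questions are not settled here. One is the optimal exponent for methods that read all $n$ signs of each projection, as the algorithm of [13] does. The other is whether the bounds of Theorem 2.7 can be attained with a selection rule that runs in polynomial time.
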